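# Sharp Sample Complexity of Covariance Blocks for Contrastive Embedding Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The KODA method of Wu, Jalali and Farnia compares two embeddings through the leading eigendirection of a weighted difference of kernel matrices. Its main statistical guarantee bounds the sampling error of a symmetric covariance-block matrix at the rate $(D/n)^{1/4}$, where $D$ is the feature dimension and $n$ is the sample size. Under the same assumptions, we show that the optimal rate at confidence $1-\delta$ is
$$\frac{\log\log(16+\min\{n,D\})+\sqrt{\log(1/\delta)}}{\sqrt n}.$$
The empirical matrix attains this rate, and no estimator improves on it by more than a constant factor. In particular, the iterated logarithm cannot be removed. For the leading eigendirection, we prove the same bound with $n$ replaced by $n\gamma^2/(1+\lambda)$, where $\gamma$ is the eigengap and $\lambda$ is the contrast weight. This bound is also minimax optimal when $\lambda\ge1$ and $\gamma\le1/8$.

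## 1 Introduction

Two embedding models with similar benchmark scores can group the same data differently. Contrastive embedding clustering looks for groups that are coherent under one model and diffuse under the other. KODA (Wu et al., 2026) finds them from leading eigenvectors of $K_A-\lambda K_B$, where $K_A,K_B$ are kernel matrices on a common reference sample. To interpret the output as a property of the models, one needs to know how large that sample must be.

Wu et al. study this question through the matrix $B_\lambda=G^{1/2}S_\lambda G^{1/2}$ and its empirical version $\widehat B_\lambda$. Here $G$ is the joint second-moment matrix of the two feature maps and $S_\lambda=\mathrm{diag}(I,-\lambda I)$. Their Theorem 4.4 states that, with probability at least $1-\delta$,
$$\|\widehat B_\lambda-B_\lambda\|_2\le 12\,\|S_\lambda\|_2\,(D/n)^{1/4}\bigl(1+\sqrt{\log(1/\delta)}\bigr).\tag{1}$$
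Dividing by the eigengap $\gamma$ gives their eigenvector bound. At constant confidence, it certifies an angle $\epsilon$ after about $D(1+\lambda)^4/(\gamma\epsilon)^4$ samples.

In this work, we replace both parts of that theorem by sharp bounds. Theorem 4.2 improves (1) to the rate in the abstract, with no added assumption. Theorem 4.3 shows that, up to a constant,
$$\frac{1+\lambda}{\gamma^2\epsilon^2}\,\bigl[\log\log(16+\min\{\epsilon^{-2},D\})\bigr]^2$$
samples suffice for the eigendirection. Theorem 5.1 gives matching lower bounds for all estimators.

The main difficulty is that the matrix square root is not Lipschitz near singular matrices. We show that the empirical square root, applied to a fixed vector, can nevertheless be linearized with error $O(n^{-1/2})$. The linear term is a maximal sum of orthogonal random variables, one for each dyadic scale in the spectrum of $G$. Only about $\log\min\{n,D\}$ scales interact, and the Rademacher–Menshov inequality costs the logarithm of that number.

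## 2 Related Work

**Spectral comparison of embeddings.** SPEC (Jalali et al., 2025) compares embeddings through a kernel difference matrix and reduces the computation to covariance blocks. KODA adds a constraint whose multiplier is $\lambda$. Its bound (1) is the closest earlier result, and the best bound on $\widehat B_\lambda-B_\lambda$ known to us. Contrastive PCA (Abid et al., 2017) uses a similar weight, but its matrix is linear in the covariances.

**Spectra of kernel matrices.** Root-$n$ spectral convergence for positive definite kernels is classical (Koltchinskii & Giné, 2000; Rosasco et al., 2010). Refined expansions are given by Bae & Polonik (2026) and Stankewitz & Wahl (2026). Araya Valdivia (2018) treats eigenvalues of indefinite kernels under spectral regularity conditions. These results do not bound $\widehat B_\lambda-B_\lambda$, which depends on the empirical square root as well as on the kernel matrix. We borrow from this literature the use of a sampled population eigenfunction as a test vector.

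**Square roots and orthogonal series.** Deterministic bounds for the square root are either of Hölder type (Powers & Størmer, 1970; Birman et al., 1975) or depend on the smallest eigenvalue (van Hemmen & Ando, 1980). Bound (1) uses the first kind. Our upper bound instead uses decoupling by random subsets (see Vershynin, 2018, Section 6.1). Our lower bound applies Assouad's method (see Tsybakov, 2009) to a Hilbert-type matrix. The logarithmic growth of such a matrix under triangular truncation, and its link to orthogonal series, go back to Menshov (1923) and Kwapień & Pełczyński (1970).

## 3 Preliminaries

### 3.1 Feature maps & covariance blocks

Let $z=z(X)=[\Phi_A(X);\Phi_B(X)]\in\mathbb R^{D}$, where $D=d_1+d_2$ and $d_1,d_2\ge1$. We call the law of $z$ *admissible* if both blocks have norm at most one almost surely. This is the assumption behind (1). Given independent copies $z^{(1)},\dots,z^{(n)}$, stacked as the rows of $\Phi$, define
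$$G=\mathbb E[zz^\top],\qquad \widehat G=\tfrac1n\Phi^\top\Phi,\qquad E=\widehat G-G,\qquad \Delta=\widehat G^{1/2}-G^{1/2}.$$
Let $P_A,P_B$ be the projectors onto the two blocks. For $\lambda\ge0$, set
$$S_\lambda=P_A-\lambda P_B,\qquad B_\lambda=G^{1/2}S_\lambda G^{1/2},\qquad \widehat B_\lambda=\widehat G^{1/2}S_\lambda\widehat G^{1/2}.$$
Then $\|S_\lambda\|_2=\max\{1,\lambda\}$ and $K_A-\lambda K_B=\Phi S_\lambda\Phi^\top$. We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, and $C,c$ for positive universal constants. Our rates are expressed through
$$\ell(t)=\log\log(16+\min\{t,D\}),\qquad \varepsilon(t)=\frac{\ell(t)+\sqrt{\log(1/\delta)}}{\sqrt t}.$$
We have $\ell\ge1$, and differentiation shows that $\ell(t)/\sqrt t$ is decreasing.

### 3.2 Moment & maximal inequalities

For a random vector or matrix, write $\|\xi\|_{L^p}=(\mathbb E\|\xi\|_F^p)^{1/p}$. Throughout, $p\ge2$ and $\tau=\sqrt{p/n}$.

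Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Euclidean space, with $\|\xi_i\|\le b$, $\mathbb E\|\xi_i\|^2\le s^2$, and $\mathbb E\langle u,\xi_i\rangle^2\le\sigma^2$ for all unit $u$. If the $\xi_i$ are centered, Talagrand's inequality in the form of Bousquet (2002) states that $Z=\|\sum_i\xi_i\|$ satisfies
$$\mathbb P\Bigl(Z>\mathbb EZ+\sqrt{2x(n\sigma^2+2b\,\mathbb EZ)}+bx/3\Bigr)\le e^{-x}\qquad(x>0).$$
Centering, using $\mathbb EZ\le s\sqrt n$, and integrating the tail gives, in general,
$$\Bigl\|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\Bigr\|_{L^p}\le C\Bigl(\frac s{\sqrt n}+\sigma\tau+b\tau^2\Bigr).\tag{2}$$
One may always take $\sigma=s$.

The Rademacher–Menshov inequality (Doob, 1953, Chapter IV, §4) states that pairwise orthogonal $\zeta_1,\dots,\zeta_N\in L^2$ satisfy
$$\Bigl\|\max_{k\le N}\Bigl|\sum_{l\le k}\zeta_l\Bigr|\Bigr\|_{L^2}\le(2+\log_2N)\Bigl(\sum_l\mathbb E\zeta_l^2\Bigr)^{1/2}.\tag{3}$$

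## 4 Sharp sample complexity of the covariance blocks

### 4.1 Concentration of the covariance-block matrix

The first-order part of $\widehat B_\lambda-B_\lambda$ involves $\Delta$ only through its product with a fixed matrix of bounded Frobenius norm. We therefore begin with such products.

**Proposition 4.1.** *Suppose $\|z\|_2^2\le2$ almost surely. For every deterministic matrix $V$ with $\|V\|_F\le1$,*
$$\|\Delta V\|_{L^p}\le C\,\frac{\ell(n)+\sqrt p}{\sqrt n}.$$
*If $V$ is a vector with $\|G^{1/2}V\|_2\le\theta$, then $\ell(n)$ can be replaced by $\ell(n\theta^2)$.*

*Proof.* See Appendix A.1. ∎

**Theorem 4.2.** *For every admissible law, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\lambda\ge0$,*
$$\|\widehat B_\lambda-B_\lambda\|_2\le\|\widehat B_\lambda-B_\lambda\|_F\le C\,\|S_\lambda\|_2\,\frac{\log\log(16+\min\{n,D\})+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

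*Proof.* See Appendix A.2. ∎

**Discussion.** Up to a constant, this bound is smaller than (1) by a factor of at least $(nD)^{1/4}/\ell(n)$. It tends to zero uniformly in $D$, whereas (1) is uninformative for $D\ge n$. Since it holds for all $\lambda$ at once, it also covers a multiplier chosen from the data.

### 4.2 Concentration of the eigendirections

Combining Theorem 4.2 with the Davis–Kahan theorem gives an eigenvector error that grows linearly in $\lambda$. Large multipliers correspond to tight constraints in KODA, so this dependence matters. The next result reduces it to $\sqrt{1+\lambda}$.

Let $v_1$, $\widehat v_1$ and $x_\lambda$ be unit top eigenvectors of $B_\lambda$, $\widehat B_\lambda$ and $K_A-\lambda K_B$. Put $u=S_\lambda G^{1/2}v_1$. The function $x\mapsto z(x)^\top u$ is the corresponding population eigenfunction of the kernel $z(x)^\top S_\lambda z(x')$, and $\Phi u$ lists its values on the sample. We take the sine of an angle with the zero vector to be one.

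**Theorem 4.3.** *Fix an admissible law with $d_1\ge2$, and fix $\lambda\ge0$ and $\delta\in(0,1)$. Suppose $\gamma_\lambda=\lambda_1(B_\lambda)-\lambda_2(B_\lambda)>0$, and let $n_\lambda=n\gamma_\lambda^2/(1+\lambda)$. With probability at least $1-\delta$,*
$$\sin\angle(\widehat v_1,v_1)\le C\,\varepsilon(n_\lambda),\qquad \sin\angle(x_\lambda,\Phi u)\le C\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{n_\lambda}}.$$

*Proof.* See Appendix A.3. ∎

The second bound concerns the vector of sample weights from which KODA reads off a cluster. It involves neither the dimension nor a logarithm of $n$.

## 5 Minimax lower bounds via triangular truncation

We now show that $\varepsilon(\cdot)$ is the correct rate. An estimator is any measurable, possibly randomized, function of $z^{(1)},\dots,z^{(n)}$.

**Theorem 5.1.** *Let $d_1,d_2\ge1$ and $\delta\in(0,1/8]$.*

*(i) Let $\lambda\ge0$ and $n\ge\log(1/\delta)$. For every estimator $\widetilde B$, there is an admissible law under which*
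$$\mathbb P\bigl(\|\widetilde B-B_\lambda\|_2\ge c\,\|S_\lambda\|_2\,\varepsilon(n)\bigr)>\delta.$$

*(ii) Let $\lambda\ge1$, $\gamma\in(0,1/8]$ and $n_*:=n\gamma^2/(1+\lambda)\ge784\log(1/\delta)$. For every unit-vector estimator $\widetilde v$, there is an admissible law with $\gamma_\lambda\ge\gamma$ under which*
$$\mathbb P\bigl(\sin\angle(\widetilde v,v_1)\ge c\,\varepsilon(n_*)\bigr)>\delta.$$

*Proof.* See Appendix A.4. ∎

**Discussion.** Part (i) matches Theorem 4.2 jointly in $n,D,\lambda,\delta$, in both the operator and Frobenius norms. For $d_1\ge2$, part (ii) matches the first bound of Theorem 4.3 jointly in $n,D,\lambda,\gamma,\delta$. The conditions on $n$ and $n_*$ exclude only cases where the corresponding $\varepsilon$ is already bounded below by a constant. In particular, no estimator of $B_\lambda$ has error $O(\|S_\lambda\|_2/\sqrt n)$ uniformly in the dimension.

## 6 Conclusion and Limitations

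We determined the minimax sampling error of the KODA covariance-block matrix and, for $\lambda\ge1$, of its leading eigendirection. The empirical estimators attain both rates.

The constants are universal but have not been computed, and the iterated logarithm is unlikely to be visible at practical sample sizes. Theorem 4.3 treats a fixed multiplier. Extending its $\sqrt{1+\lambda}$ dependence to data-dependent multipliers, and to the later directions extracted by KODA, remains open.

## A Proofs

### A.1 Proof of Proposition 4.1

Replacing $z$ by $z/\sqrt2$, assume $\|z\|_2\le1$. Work in an eigenbasis of $G$, and define
$$\Sigma=(G+\tau^2I)^{1/2}=\mathrm{diag}(s_1,\dots,s_D),\qquad \mathcal L(Y)_{ij}=\frac{Y_{ij}}{s_i+s_j},\qquad M=\mathcal L(zz^\top).$$
The coordinates $z_i$ are orthogonal in $L^2$, with $\|z_i\|_{L^2}\le s_i$, and $s_i\ge\tau$. We first linearize $\Delta$ and then bound the linear term.

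**Lemma A.1.** *If $\|V\|_F\le1$, then $\|(\Delta-\mathcal L(E))V\|_{L^p}\le C\tau$.*

*Proof.* Let $\Delta_\tau=(\widehat G+\tau^2I)^{1/2}-\Sigma$. Every $A\succeq0$ satisfies $0\preceq(A+\tau^2I)^{1/2}-A^{1/2}\preceq\tau I$, so $\|\Delta-\Delta_\tau\|_2\le\tau$.

For $t>0$, put $\rho^2=t^2+\tau^2$, $R=(G+\rho^2I)^{-1}$ and $\widehat R=(\widehat G+\rho^2I)^{-1}$. The scalar identities
$$\sqrt a=\frac2\pi\int_0^\infty\Bigl(1-\frac{t^2}{a+t^2}\Bigr)dt,\qquad \frac1{a+b}=\frac2\pi\int_0^\infty\frac{t^2\,dt}{(a^2+t^2)(b^2+t^2)},$$
together with $R-\widehat R=RER-\widehat RERER$, give
$$(\Delta_\tau-\mathcal L(E))V=-\frac2\pi\int_0^\infty t^2\widehat R\,ERE\,RV\,dt.\tag{4}$$
We show that the integrand has $L^p$ norm at most $C\tau^2/\rho^2$. This suffices, because $\int_0^\infty\tau^2\rho^{-2}dt=\pi\tau/2$.

Let $Y_i=z^{(i)}z^{(i)\top}-G$, and let $E_J=n^{-1}\sum_{i\in J}Y_i$ for $J\subseteq\{1,\dots,n\}$. For deterministic $W$,
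$$\mathbb E\|zz^\top RW\|_F^2\le\mathrm{Tr}(W^\top RGRW)\le\rho^{-2}\|W\|_F^2,\qquad \|zz^\top RW\|_F\le\rho^{-2}\|W\|_F.$$
Conditional Jensen's inequality, (2) and $\tau\le\rho$ therefore give
$$\|E_JRW\|_{L^p}\le\|ERW\|_{L^p}\le C(\tau/\rho)\|W\|_F.\tag{5}$$
Split $ERE=F+H/n$, where $F=n^{-2}\sum_{i\ne j}Y_iRY_j$ and $H=n^{-1}\sum_iY_iRY_i$.

*Off-diagonal part.* Averaging over a uniformly random subset $J$ gives $F=4\,\mathbb E_J[E_JRE_{J^c}]$. For fixed $J$, the matrices $E_J$ and $E_{J^c}$ are independent. Apply (5) conditionally on $E_{J^c}$ with $W=E_{J^c}RV$, and then apply it again with $W=V$. Since $\|t^2\widehat R\|_2\le1$, we obtain
$$\|t^2\widehat RFRV\|_{L^p}\le C\tau^2/\rho^2.$$

*Diagonal part.* We have
$$(zz^\top-G)R(zz^\top-G)\preceq2zz^\top Rzz^\top+2GRG\preceq2\rho^{-2}zz^\top+2I.$$
Hence $0\preceq H\preceq2\rho^{-2}\widehat R^{-1}$. It follows that $\|t^2\widehat RH^{1/2}\|_2^2\le2t^4\rho^{-2}\|\widehat R\|_2\le2$, and that
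$$\|H^{1/2}RV\|_F^2\le2\rho^{-2}\langle RV,(R^{-1}+E)RV\rangle\le2\rho^{-4}(1+\|ERV\|_F).$$
By (5), $\|t^2\widehat R(H/n)RV\|_{L^p}\le C/(n\rho^2)\le C\tau^2/\rho^2$. ∎

**Lemma A.2.** *(a) For all vectors $u,v$, we have $\|u^\top Mv\|_{L^2}\le6\|u\|_2\|v\|_2$.*

*(b) If $\|v\|_2\le1$ and $\|G^{1/2}v\|_2\le\theta$, then $\|Mv\|_{L^2}\le C\ell(n\theta^2)$.*

*Proof.* For $k\in\mathbb Z$, call $I_k=\{i:2^k\le s_i<2^{k+1}\}$ the $k$th *scale*. Write $v_{[k]}$ for the restriction of $v$ to $I_k$.

(a) We have $u^\top Mv=\int_0^\infty\langle z,e^{-t\Sigma}u\rangle\langle z,e^{-t\Sigma}v\rangle\,dt$. Apply this to $u_{[k]}$ and $v_{[l]}$ with $k\le l$. The first factor has $L^2$ norm at most $2^{k+1}\|u_{[k]}\|_2$. The second is bounded pointwise by $e^{-t2^l}\|v_{[l]}\|_2$. Integrating, and using symmetry for $k>l$, gives
$$\|u_{[k]}^\top Mv_{[l]}\|_{L^2}\le2\cdot2^{-|k-l|}\|u_{[k]}\|_2\|v_{[l]}\|_2.\tag{6}$$
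The symmetric matrix $(2\cdot2^{-|k-l|})_{k,l}$ has row sums $6$, which proves (a).

(b) *Step 1: consecutive scales.* We claim that if $w$ is supported on $N$ consecutive scales, then
$$\|Mw\|_{L^2}\le(8+\log_2N)\|w\|_2.\tag{7}$$
Let $h(s)=\sum_jz_jw_j/(s_j+s)$. Then $\|Mw\|_2^2=\sum_iz_i^2h(s_i)^2\le\sup_{s>0}h(s)^2$. The variables $\zeta_l=\sum_{j\in I_l}z_jw_j/s_j$ are orthogonal, with $\|\zeta_l\|_{L^2}\le\|w_{[l]}\|_2$. For $s\in[2^k,2^{k+1}]$, write
$$h(s)=\sum_{l>k}\zeta_l+r_k(s),\qquad r_k(s)=\sum_jz_jw_j\psi_{kj}(s),\qquad \psi_{kj}(s)=\frac1{s_j+s}-\frac{\mathbf 1\{s_j\ge2^{k+1}\}}{s_j}.$$
For $j\in I_l$, both $s_j|\psi_{kj}(s)|$ and $2^ks_j|\psi_{kj}'(s)|$ are at most $2\cdot2^{-|k-l|}$ on this interval. Using $\sup|r_k|\le|r_k(2^k)|+\int_{2^k}^{2^{k+1}}|r_k'|$ and the orthogonality of the $z_j$, we get
$$\mathbb E\sup_{s\in[2^k,2^{k+1}]}r_k(s)^2\le16\sum_l4^{-|k-l|}\|w_{[l]}\|_2^2.$$
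The sum of these bounds over $k$ is $\frac{80}3\|w\|_2^2\le36\|w\|_2^2$. Applying (3) to the $\zeta_l$ in decreasing order of $l$ now gives (7).

*Step 2: a bound in terms of $n\theta^2$.* Every nonempty scale has $2^{l+1}>\tau$. The nonempty scales with $2^l\le\theta+\tau$ therefore lie among at most $2+\log_2(1+\theta/\tau)$ consecutive ones. Apply (7) to this part of $v$.

On the remaining scales, $\|v_{[l]}\|_2\le2^{-l}\|\Sigma v\|_2\le2^{-l}(\theta+\tau)$, and these bounds sum to at most $2$. Apply (7) with $N=1$ to each such scale. Since $\theta^2/\tau^2\le n\theta^2$, we obtain
$$\|Mv\|_{L^2}\le C\log\log(16+n\theta^2).$$

*Step 3: a bound in terms of $D$.* Let $m=1+\lceil\log_2D\rceil$. For $a\in\mathbb Z$, let $Q_a$ project onto the scales $am,\dots,am+m-1$, and put $v^a=(Q_{a-1}+Q_a+Q_{a+1})v$. Then
$$Mv=\sum_aQ_aMv^a+\sum_aQ_aM(v-v^a).$$
The $Q_a$ have orthogonal ranges and $\sum_a\|v^a\|_2^2\le3$. By (7), the first sum has $L^2$ norm at most $\sqrt3\,(8+\log_2(3m))$.

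A coordinate of the second sum in scale $k$ involves only scales $l$ with $|l-k|>m$. By (6), its $L^2$ norm is at most $4\cdot2^{-m}$. The second sum thus has $L^2$ norm at most $4\sqrt D\,2^{-m}\le4$. Hence $\|Mv\|_{L^2}\le C\log\log(16+D)$, and together with Step 2 this proves (b). ∎

To finish, apply (2) to $\xi=MV$, whose centered empirical mean is $\mathcal L(E)V$. We can take:

- $b=1/(2\tau)$, because $s_i+s_j\ge2\tau$;
- $\sigma=6$, by Lemma A.2(a) applied to each column and Cauchy–Schwarz;
- $s=C\ell(n)$, by Lemma A.2(b) applied with $\theta=1$ to each normalized column, or $s=C\ell(n\theta^2)$ in the vector case.

Thus $\|\mathcal L(E)V\|_{L^p}\le C(s/\sqrt n+\tau)$, and Lemma A.1 completes the proof. ∎

### A.2 Proof of Theorem 4.2

For $P\in\{P_A,P_B\}$, expand
$$Z_P:=\widehat G^{1/2}P\widehat G^{1/2}-G^{1/2}PG^{1/2}=\Delta PG^{1/2}+G^{1/2}P\Delta+\Delta P\Delta.$$
Since $\|PG^{1/2}\|_F^2=\mathbb E\|Pz\|_2^2\le1$, Proposition 4.1 bounds the first term and its transpose.

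For the last term, $0\preceq\Delta P\Delta\preceq\Delta^2$ gives $\|\Delta P\Delta\|_F\le\|\Delta^2\|_F$. Moreover $\|\Delta^2\|_F\le\|E\|_F$. This is a case of the inequality of Birman et al. (1975), and it has a short proof. If $\Delta w=\mu w$ with $\|w\|_2=1$, then
$$|w^\top Ew|=|\mu|\;w^\top(\widehat G^{1/2}+G^{1/2})w\ge\mu^2.$$
Squaring and summing over an eigenbasis of $\Delta$ gives the claim.

By (2), $\|E\|_{L^p}\le C(\tau+\tau^2)$. Since also $\|E\|_F\le4$, we have $\|E\|_{L^p}\le C\tau$. Consequently,
$$\bigl\|\,\|Z_{P_A}\|_F+\|Z_{P_B}\|_F\,\bigr\|_{L^p}\le C\,\frac{\ell(n)+\sqrt p}{\sqrt n}.$$
A nonnegative variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Take $p=\max\{2,\log(1/\delta)\}$ and use $\widehat B_\lambda-B_\lambda=Z_{P_A}-\lambda Z_{P_B}$. ∎

### A.3 Proof of Theorem 4.3

Drop the subscript $\lambda$ from $S,B,\widehat B,\gamma$, and put $\Lambda=1+\lambda$ and $\eta=\lambda_1(B)$. The quadratic form of $B$ is nonnegative on the kernel of $P_BG^{1/2}$, which has dimension at least $d_1\ge2$. Hence $\lambda_2(B)\ge0$ and
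$$\gamma\le\eta\le\|P_AG^{1/2}\|_2^2\le1.$$
The gain in $\lambda$ comes from the identity $S^2=\Lambda P_A-\lambda S$, that is,
$$\|Sy\|_2^2=\Lambda\|P_Ay\|_2^2-\lambda\,y^\top Sy.\tag{8}$$

**Lemma A.3.** *If $\sqrt\Lambda\,\tau\le1$, then $\lambda_2(\widehat B)\le\lambda_2(B)+Z$ for a random variable $Z\ge0$ with $\|Z\|_{L^p}\le C\sqrt\Lambda\,\tau$.*

*Proof.* Write $\Sigma=(G+\tau^2I)^{1/2}=G^{1/2}+N$, where $\|N\|_2\le\tau$. Let $B'=\Sigma S\Sigma$, and let $\Pi_+$ be its spectral projector for the positive eigenvalues. Define
$$S_+=\Sigma^{-1}B'\Pi_+\Sigma^{-1}=S\Sigma\Pi_+\Sigma^{-1}.$$
Then $S_+\succeq0$ and $S_+\succeq S$. For $w$ in the range of $\Pi_+$, identity (8) and $\|P_A\Sigma\|_2^2\le1+\tau^2\le2$ give
$$\|S\Sigma w\|_2\le\sqrt\Lambda\,\|P_A\Sigma w\|_2\le\sqrt{2\Lambda}\,\|w\|_2.\tag{9}$$
Therefore $\|S_+\|_2\le\sqrt{2\Lambda}/\tau$. Using $\|\Sigma^{-1}G^{1/2}\|_2\le1$ and $\|N\|_2\|\Sigma^{-1}\|_2\le1$, we also get
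$$\|S_+G^{1/2}\|_F\le\sqrt\Lambda\,\|P_A(G^{1/2}+N)\Pi_+\Sigma^{-1}G^{1/2}\|_F\le\sqrt\Lambda\bigl(\|P_AG^{1/2}\|_F+\|G^{1/2}\|_F\bigr)\le3\sqrt\Lambda.$$
The matrix $\xi=S_+^{1/2}zz^\top S_+^{1/2}$ satisfies $\|\xi\|_F=z^\top S_+z\le\sqrt2\,\|S_+z\|_2$. Thus (2) applies with $\sigma=s=C\sqrt\Lambda$ and $b=C\sqrt\Lambda/\tau$. It shows that $Z_0=\|S_+^{1/2}ES_+^{1/2}\|_F$ has $\|Z_0\|_{L^p}\le C\sqrt\Lambda\,\tau$.

Since $S\preceq S_+$ and $\widehat G\preceq\Sigma^2+E$,
$$\lambda_2(\widehat B)\le\lambda_2(S_+^{1/2}\widehat GS_+^{1/2})\le\lambda_2(S_+^{1/2}\Sigma^2S_+^{1/2})+Z_0=\max\{\lambda_2(B'),0\}+Z_0.$$
If $\lambda_2(B')>0$, then by (9) every unit $w$ in the span of the top two eigenvectors of $B'$ satisfies
$$w^\top Bw=w^\top B'w-2\langle Nw,S\Sigma w\rangle+\langle Nw,SNw\rangle\ge\lambda_2(B')-2\sqrt{2\Lambda}\,\tau-\Lambda\tau^2.$$
In either case, $\max\{\lambda_2(B'),0\}\le\lambda_2(B)+4\sqrt\Lambda\,\tau$. Take $Z=Z_0+4\sqrt\Lambda\,\tau$. ∎

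Now set $p=\max\{2,\log(3/\delta)\}$ and $\kappa=\sqrt\Lambda\,\tau/\gamma=\sqrt{p/n_\lambda}$. We may assume that $\kappa$ is below a small universal constant, since otherwise both claims hold by enlarging $C$.

*A test vector.* The vector $u=SG^{1/2}v_1$ satisfies $G^{1/2}u=\eta v_1$ and $SGu=\eta u$. By (8), $\|u\|_2\le\sqrt\Lambda$. Define $y=\widehat G^{1/2}u/\eta$ and $h=Eu/\eta$. Then
$$y-v_1=\Delta u/\eta,\qquad(\widehat B-\eta I)y=\widehat G^{1/2}Sh,\qquad\|y\|_2^2=1+u^\top h/\eta.\tag{10}$$
Apply (2) to $zz^\top u/\eta$, with $\sigma=s=\sqrt2$ and $b=2\sqrt\Lambda/\eta$. This gives $\|h\|_{L^p}\le C\tau(1+\kappa)\le C\tau$.

Next apply Proposition 4.1 to $u/\sqrt\Lambda$, with $\theta=\eta/\sqrt\Lambda$. Since $n\eta^2/\Lambda\ge n_\lambda$,
$$\|y-v_1\|_{L^p}\le C\,\frac{\ell(n\eta^2/\Lambda)+\sqrt p}{\sqrt{n\eta^2/\Lambda}}\le C\varepsilon(n_\lambda).$$
By these two bounds, Lemma A.3 and Markov's inequality, with probability at least $1-\delta$,
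$$\|h\|_2\le C\tau,\qquad\|y-v_1\|_2\le C\varepsilon(n_\lambda),\qquad\lambda_2(\widehat B)\le\eta-\gamma/2.$$
We work on this event. By (10), $\|y\|_2^2\ge1-C\kappa\ge1/4$.

*Comparison with the top eigenvector.* Let $\Pi$ be the spectral projector of $\widehat B$ for the eigenvalues at most $\eta-\gamma/2$. Its kernel has dimension at most one. Put $w=\Pi y$ and $\mu=w^\top(\eta I-\widehat B)w$, so that $\mu\ge\gamma\|w\|_2^2/2$. By (8) and $\gamma\le1$,
$$\|S\widehat G^{1/2}w\|_2^2\le\Lambda\|w\|_2^2-\lambda w^\top\widehat Bw\le\Lambda\|w\|_2^2+\lambda\mu\le3\Lambda\mu/\gamma.$$
By (10),
$$\mu=w^\top(\eta I-\widehat B)y=-\langle S\widehat G^{1/2}w,h\rangle\le\sqrt{3\Lambda\mu/\gamma}\,\|h\|_2.$$
Hence $\|w\|_2\le\sqrt{6\Lambda}\,\|h\|_2/\gamma\le C\kappa<\|y\|_2$. So $\Pi\ne I$, which means that $\Pi=I-\widehat v_1\widehat v_1^\top$ and that $\lambda_1(\widehat B)$ is positive and simple. It follows that
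$$\sin\angle(\widehat v_1,v_1)=\|\Pi v_1\|_2\le\|w\|_2+\|y-v_1\|_2\le C\varepsilon(n_\lambda).$$

Finally, take the polar decomposition $\Phi=\sqrt n\,O\widehat G^{1/2}$, where the partial isometry $O$ is isometric on the range of $\widehat G$. That range contains $y$ and $\widehat v_1$. Since $K_A-\lambda K_B=nO\widehat BO^\top$, we have $x_\lambda=\pm O\widehat v_1$. Also $\Phi u=\sqrt n\,\eta\,Oy$. Therefore $\sin\angle(x_\lambda,\Phi u)=\|w\|_2/\|y\|_2\le C\kappa$. ∎

### A.4 Proof of Theorem 5.1

Both parts reduce to estimating a covariance square root applied to one known vector.

**Lemma A.4.** *Let $\delta\in(0,1/8]$, $q\in(0,1]$ and $nq\ge\log(1/\delta)$. There exist a unit vector $v\in\mathbb R^{D-1}$, a matrix $0\preceq\Gamma_0\preceq qI$, a number*
$$r\ge c\,\frac{\ell(nq)+\sqrt{\log(1/\delta)}}{\sqrt n},$$
*and a finite family of laws of $y\in\mathbb R^{D-1}$ with the following properties, where $\Gamma=\mathbb E[yy^\top]$.*

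*(a) Every law in the family has $\|y\|_2^2\le1/2$, $\Gamma\preceq qI$ and $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_2\le5r$.*

*(b) For every estimator of $\Gamma^{1/2}v$ from $n$ samples, there is a law in the family under which its error is at least $r$ with probability greater than $\delta$.*

*Proof.* We construct two families and keep the one with the larger $r$.

*The confidence term.* Let $p_0=\log(1/\delta)/(4n)\le q/4$ and $\Gamma_0=0$, and let $v$ be any unit vector. Under the first law, $y=0$. Under the second, $y=v/\sqrt2$ with probability $p_0$, and $y=0$ otherwise. The two targets are at distance $2r$, where $r=\frac12\sqrt{p_0/2}$, and (a) holds.

Under either law, all samples vanish with probability at least $(1-p_0)^n\ge e^{-2np_0}=\sqrt\delta$. On that input, any estimator is at distance at least $r$ from one of the two targets with probability at least $1/2$. Since $\sqrt\delta/2>\delta$, (b) holds.

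Now let $m=\lfloor\frac1{12}\log_2\min\{nq,D\}\rfloor$. If $m=0$, then $\ell(nq)\le3$ and the first family suffices. Assume from now on that $m\ge1$.

*A Hilbert-type matrix.* For $1\le k,l\le m$, define
$$H_{kl}=\frac1{m\sin(\pi(l-k+\frac12)/m)},\qquad T_{kl}=\frac{H_{kl}}{1+2^{k-l}}.$$
The matrix $H$ is orthogonal. Its rows have unit norm because $\sum_{j=0}^{m-1}\csc^2(x+\pi j/m)=m^2\csc^2(mx)$. Distinct rows are orthogonal because $\csc a\csc b=(\cot a-\cot b)/\sin(b-a)$, and the two cotangent sums cancel by periodicity.

In particular $|H_{kl}|\le1$, so $|T_{kl}-H_{kl}\mathbf 1\{l\ge k\}|\le2^{-|k-l|}$. Testing $T$ on the constant vector and using $\sin x\le x$ gives
$$\|T\|_2\ge\frac1m\sum_{k\le l}H_{kl}-3\ge\sum_{j=0}^{m-1}\frac{1-j/m}{\pi(j+1)}-3\ge\frac{\log m}\pi-4.$$
Also $\|T\|_2\ge T_{11}\ge1/\pi$. Together these imply
$$\|T\|_2\ge c(1+\log m)\ge c'\ell(nq).\tag{11}$$

*The second family.* Choose orthonormal vectors $g_l$ for $1\le l\le m$, and $e_{kj}$ for $1\le k\le m$, $1\le j\le4^{m-k}$. There are $m+(4^m-1)/3\le4^m-1\le D-1$ of them, and we work in their span. Set
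$$u_k=\sum_l2^{l-m}H_{kl}\,g_l,\qquad p_k=\frac qm4^{k-m},\qquad\theta_k=\frac1{4\sqrt{np_k}}.$$
Then $\|u_k\|_2\le1$ and $\sum_{k,j}p_k=q$. Since $nq\ge2^{12m}$, we also have $\theta_k\le1/4$.

For a sign vector $\omega=(\omega_{kj})$, define a law as follows. With probability $1-q$, set $y=0$. For each $(k,j)$, with probability $p_k$, set $y=\frac12(\chi e_{kj}+u_k)$, where $\chi$ is a random sign with mean $\omega_{kj}\theta_k$. Thus $\|y\|_2^2\le1/2$ and $\mathbb E\|y\|_2^2\le q$.

The second-moment matrix is $\Gamma_\omega=\Gamma_0+F_\omega$, where
$$F_\omega=\sum_{k,j}\frac{\omega_{kj}\sqrt{p_k}}{16\sqrt n}\,(e_{kj}u_k^\top+u_ke_{kj}^\top),\qquad\|F_\omega\|_F^2\le\frac q{128n}.$$
Because $H$ is orthogonal, $\Gamma_0$ is diagonal, with entry $p_k/4$ at $e_{kj}$ and at $g_k$. The smallest eigenvalue of $\Gamma_0^{1/2}$ on the span is $a=2^{-m}\sqrt{q/m}$.

*The square root.* Let $\mathcal L_0$ be the inverse of the map $Y\mapsto\Gamma_0^{1/2}Y+Y\Gamma_0^{1/2}$. The only nonzero entries of the symmetric matrix $\mathcal L_0(F_\omega)$ are
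$$e_{kj}^\top\mathcal L_0(F_\omega)\,g_l=\frac{\omega_{kj}2^{k-m}}{8\sqrt n}\,T_{kl}$$
and their transposes. Each row of $T$ appears $4^{m-k}$ times with weight $\pm2^{k-m}$. Hence $\|\mathcal L_0(F_\omega)\|_2=h$, where
$$h:=\frac{\|T\|_2}{8\sqrt n}\ge\frac1{32\sqrt n}.$$
Let $v$ be a unit top right singular vector of $T$, written in the basis $(g_l)$. Then $\mathcal L_0(F_\omega)v=\sum_{k,j}\omega_{kj}t_{kj}e_{kj}$, where the numbers $t_{kj}$ do not depend on $\omega$ and $\sum t_{kj}^2=h^2$.

Put $Y=\Gamma_\omega^{1/2}-\Gamma_0^{1/2}$. From $F_\omega=\Gamma_\omega^{1/2}Y+Y\Gamma_0^{1/2}$ we get $\langle Y,F_\omega\rangle\ge a\|Y\|_F^2$, so $\|Y\|_F\le\|F_\omega\|_F/a$. The same identity gives $Y-\mathcal L_0(F_\omega)=-\mathcal L_0(Y^2)$. Therefore
$$\|Y-\mathcal L_0(F_\omega)\|_F\le\frac{\|F_\omega\|_F^2}{2a^3}\le\frac{8^mm^{3/2}}{256\sqrt{nq}\,\sqrt n}\le\frac1{2048\sqrt n}\le\frac h{64}.\tag{12}$$
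With $r=h/4$, this proves (a).

*The testing argument.* If two sign vectors differ only at $(k,j)$, the Kullback–Leibler divergence between their $n$-sample laws is
$$np_k\theta_k\log\frac{1+\theta_k}{1-\theta_k}\le\frac83np_k\theta_k^2=\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior on $\omega$, every guess of $\omega_{kj}$ is therefore wrong with probability at least $1/4$.

Given an estimator $\widetilde g$, let $\widetilde\omega_{kj}$ be the sign of $t_{kj}\langle\widetilde g,e_{kj}\rangle$, with ties broken arbitrarily. Put $L=\sum t_{kj}^2\mathbf 1\{\widetilde\omega_{kj}\ne\omega_{kj}\}$. Then $L\le h^2$ and $\mathbb EL\ge h^2/4$, so $\mathbb P(L\ge h^2/8)\ge1/7$. This probability bound holds under the prior, and hence for some fixed $\omega$.

The vector $\Gamma_0^{1/2}v$ is orthogonal to every $e_{kj}$. On the event $L\ge h^2/8$, inequality (12) thus gives
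$$\|\widetilde g-\Gamma_\omega^{1/2}v\|_2\ge\sqrt L-h/64\ge r.$$
Since $1/7>\delta$, (b) holds. By (11), $r\ge c\,\ell(nq)/\sqrt n$. ∎

**Embedding into the two blocks.** Take unit vectors $e_A,e_B$ in the two blocks and an angle $\phi\in(0,\pi/2)$. Put $f=\cos\phi\,e_A+\sin\phi\,e_B$. Identify $\mathbb R^{D-1}$ isometrically with $f^\perp$ so that $v=\sin\phi\,e_A-\cos\phi\,e_B$. Then
$$S_\lambda f=\alpha f+\beta v,\qquad\alpha=1-(1+\lambda)\sin^2\phi,\qquad\beta=(1+\lambda)\sin\phi\cos\phi.$$
Let $z=\chi'f/\sqrt2+y$, where $\chi'$ is an independent uniform sign. This law is admissible because $\|z\|_2\le1$, and samples of $z$ can be simulated from samples of $y$. Since $G^{1/2}=ff^\top/\sqrt2+\Gamma^{1/2}$,
$$B_\lambda=\frac\alpha2ff^\top+fb^\top+bf^\top+Q,\qquad b=\frac\beta{\sqrt2}\Gamma^{1/2}v,\qquad Q=\Gamma^{1/2}S_\lambda\Gamma^{1/2},\tag{13}$$
with $b\perp f$ and $Qf=0$. By Lemma A.4(b), for every estimator $\widetilde b$, some law in the family satisfies
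$$\mathbb P\bigl(\|\widetilde b-b\|_2\ge\beta r/\sqrt2\bigr)>\delta.\tag{14}$$

**Part (i).** Take $q=1$ and $\phi=\pi/4$, so that $\beta=(1+\lambda)/2\ge\|S_\lambda\|_2/2$. The estimator $\widetilde b=(I-ff^\top)\widetilde Bf$ satisfies $\|\widetilde b-b\|_2\le\|\widetilde B-B_\lambda\|_2$. The claim follows from (14).

**Part (ii).** Choose $\phi$ so that $\alpha=4\gamma\le1/2$. Since $\lambda\ge1$,
$$\beta^2=(1-\alpha)(\lambda+\alpha)\in[\lambda/2,\lambda].$$
Let $\kappa=1/28$ and $q=\kappa^2\gamma^2/\lambda$. Then $nq\ge n_*/784\ge\log(1/\delta)$, so Lemma A.4 applies.

In (13), $\|b\|_2\le\sqrt{\lambda q}=\kappa\gamma$ and $\|Q\|_2\le\lambda q\le\kappa\gamma$. By $f^\top B_\lambda f=2\gamma$ and Weyl's inequality, the top eigenvalue $\eta$ lies in $[2\gamma,2\gamma+2\kappa\gamma]$ and the eigengap is at least $\gamma$. The eigenvalue equation shows that $v_1$ is proportional to $f+w$, where
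$$w=(\eta I-Q)^{-1}b\in f^\perp,\qquad\|w\|_2\le\kappa.$$

Let $b_0,Q_0,\eta_0$ be the same quantities computed from $\Gamma_0$. They are known to the estimator, and $\|\eta_0I-Q_0\|_2\le3\gamma$. Lemma A.4(a) and Weyl's inequality give
$$\|b-b_0\|_2\le5\sqrt\lambda\,r,\qquad\|Q-Q_0\|_2\le10\lambda\sqrt q\,r\le\sqrt\lambda\,r,\qquad|\eta-\eta_0|\le6\sqrt\lambda\,r.$$
Since $b=(\eta I-Q)w$, it follows that
$$\|b-(\eta_0I-Q_0)w\|_2\le7\kappa\sqrt\lambda\,r=\sqrt\lambda\,r/4.\tag{15}$$

Given $\widetilde v$, define $\widetilde w\perp f$ by $\widetilde v\propto f+\widetilde w$, with $\widetilde w=0$ if $\widetilde v\perp f$. Set $\widetilde b=(\eta_0I-Q_0)\widetilde w$.

Suppose $s=\sin\angle(\widetilde v,v_1)\le1/4$. Write $\widetilde v=t(f+w)+\nu$ with $\nu\perp v_1$, so that $\|\nu\|_2=s$ and $|t|\ge0.95$. Decompose $\nu=\nu_ff+\nu_\perp$ with $\nu_\perp\perp f$. Then
$$\widetilde w-w=\frac{\nu_\perp-\nu_fw}{t+\nu_f},\qquad\text{so}\qquad\|\widetilde w-w\|_2\le2s.$$
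With (15), this gives $\|\widetilde b-b\|_2\le6\gamma s+\sqrt\lambda\,r/4$.

On the event in (14), $\|\widetilde b-b\|_2\ge\sqrt\lambda\,r/2$. Hence, with probability greater than $\delta$,
$$\sin\angle(\widetilde v,v_1)\ge\min\Bigl\{\frac14,\ \frac{\sqrt\lambda\,r}{24\gamma}\Bigr\}.$$
Finally, $\ell(nq)\ge\ell(n_*/784)\ge\ell(n_*)/28$ and $\sqrt\lambda/(\gamma\sqrt n)\ge1/\sqrt{2n_*}$, so the second entry of the minimum is at least $c\,\varepsilon(n_*)$. The hypothesis on $n_*$ gives $\varepsilon(n_*)\le C$, so the first entry is at least $c\,\varepsilon(n_*)$ as well. ∎
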